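Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Limits of Successive Location for the Projection of a Point onto a Random Section of the Canonical Simplex

**Abstract.** Michelot's algorithm projects a point onto the canonical simplex of $\mathbb R^n$ by fixing negative coordinates at zero and never releasing them. We study it on a simplex cut by $m$ further equations. The equations are Gaussian and independent of the primal-dual solution, whose coordinates are sampled from a density on $[-1,1]$ lying between two positive constants. Let $m=n^{\alpha+o(1)}$. The probability that the algorithm is exact tends to one if $\alpha<1/2$ and to zero if $5/7<\alpha<1$. For $1/2<\alpha<5/7$, both zero and one are limit points. In the same model, a modified fixing test is exact with high probability, in $O(\log\log n)$ iterations, for $m$ up to a small multiple of $n/\log n$. From a large multiple of $n/\log n$ up to $n/2$, with high probability, no choice of fixing thresholds gives the projection.

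**Key Words.** Quadratic programming, projection onto a polyhedron, variable fixing, random constraints, lower bounds.

## 1. Introduction

Many optimization methods require projections onto a polyhedron $\{x\mid Ax=b,\ x\ge0\}$. For the canonical simplex, Michelot (Ref. 1) showed that one may project onto the equations, fix the negative coordinates at zero, and repeat. Similar methods exist for one equation with bounds (Refs. 2-3), and their speed has been studied in the worst case and on average (Refs. 4-7). With several constraints, irrevocable fixing is known to be exact under sign or submodularity conditions (Refs. 8-9). Without such structure, even one additional equation is treated by a search for its multiplier (Ref. 10). We know of no earlier exactness result for Michelot's algorithm with unstructured equations.

In this paper, we ask how many equations can be added. In the worst case, nothing is possible beyond products of weighted simplices and an orthant, provided that each inequality defines its own facet (Theorem 4.1). The answer is quite different in the random model of Section 2, where $m$ Gaussian equations are independent of the primal-dual solution. There, with high probability:

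- The unchanged algorithm is exact for $m=n^{\alpha+o(1)}$ with $\alpha<1/2$, and it fails for $5/7<\alpha<1$. Between these exponents, the outcome oscillates with $\log\log n$, so neither exponent can be improved (Theorem 4.2).
- Fixing only the violations that exceed the root mean square violation is exact for $m\le a_1n/\log n$ (Theorem 4.3).
- No sequence of thresholds is exact for $a_2n/\log n\le m\le n/2$, even one chosen with knowledge of the solution (Theorem 4.4).

Several ideas are borrowed. Building a problem from its solution goes back to Rosen and Suzuki (Ref. 11). Comparing a greedy method with a run that is prevented from making errors is the device of Tropp and Gilbert (Ref. 12). A threshold proportional to a root mean square residual is used in stagewise matching pursuit (Ref. 13). Lemma 3.1 is a variant of Bolthausen's conditioning method (Ref. 14).

## 2. Preliminaries

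We write $I_n=\{1,\dots,n\}$, $e=(1,\dots,1)$, and $e_i$ for the unit vectors. The positive and negative parts of $x$ are $x^+$ and $x^-$, and $\|\cdot\|$ is the Euclidean or operator norm. For $F\subset I_n$, $x_F$ and $A_F$ consist of the coordinates and columns indexed by $F$. The orthogonal projector onto the row space of $A_F$ is $\Pi_F$, and $\Pi=\Pi_{I_n}$. Put
$$K=\{x\mid Ax=b,\ x\ge0\},\qquad V_I=\{x\mid Ax=b,\ x_I=0\}.$$

By the Kuhn-Tucker conditions, $x^*$ is the projection $p_K(c)$ if and only if there exist $z$ and $\lambda$ such that
$$x^*=z^+,\qquad b=Az^+,\qquad c=z+A^T\lambda.\tag{1}$$
The multiplier of the constraint $x\ge0$ is then $\mu=z^-$.

**Lemma 2.1.** Assume (1). Let $z_I\le0$, $F=I_n\setminus I$, and $x=p_{V_I}(c)$. Then
$$x_F=z_F+\Pi_F\mu_F.\tag{2}$$
If $x\ge0$, then $x=x^*$.

**Proof.** The matrix $A_F$ maps the right-hand side of (2) to $A_Fz_F^+=b$, and this right-hand side differs from $c_F$ by a vector of the row space of $A_F$. This gives (2). Since $x^*\in V_I$, we have $\|x-c\|\le\|x^*-c\|$, which gives the second assertion. ∎

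**Random Model.** Fix a probability density $f$ on $[-1,1]$ lying between two positive constants. Let $z_1,\dots,z_n$ be independent with density $f$. Let $B$ be an $m\times n$ matrix, $m\ge1$, of independent standard Gaussian entries, independent of $z$, with columns $B_i$. Put
$$A=\begin{pmatrix}e^T\\ B\end{pmatrix},$$
and define $b$ and $c$ by (1). The vector $\lambda$ is arbitrary and may depend on $z$ and $B$. After division by $\sum z_i^+$, which does not affect our algorithms, $K$ is a section of the canonical simplex.

The constants in $O(\cdot)$, $\lesssim$, $\gtrsim$, $\asymp$, and those denoted by $C$, depend only on $f$. We always take $n$ large. An event holds with high probability if its probability tends to one. We put
$$L=\log n,\qquad \nu=\sqrt{(m+L)/n},$$
$$S=\{i\mid z_i>0\},\qquad Z=\{i\mid z_i<0\},\qquad Z(h)=\{i\in Z\mid\mu_i\le h\}.$$

Let $\zeta=z_1^-$. For $0<h\le1$ and $\gamma\in\{0,1\}$, define
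$$\Phi(h)=\mathbb E[\zeta\mid\zeta\le h],\qquad \Psi(h)=\Big(\mathbb E\big[((\zeta-\Phi(h))^+)^2\,1_{\zeta\le h}\big]\Big)^{1/2},\qquad \Phi_\gamma=\Phi+\gamma\Psi .$$
With $q_0=\mathbb P(\zeta>0)<1$, we have $\Phi(h)\le q_0h$ and $\Psi(h)\le\sqrt{q_0}\,(h-\Phi(h))$. Together with the bounds on $f$, this gives, for some $q_1<1$,
$$\Phi(h)\asymp h^2,\qquad\Psi(h)\asymp h^{3/2},\qquad\Phi_\gamma(h)\le q_1h.\tag{3}$$
Moreover, $\Phi'(h)=f(-h)(h-\Phi(h))/\mathbb P(\zeta\le h)=O(h)$ almost everywhere. Hence $\log\Phi(h)$ is a Lipschitz function of $\log h$.

Let $h_0=1$ and $h_{k+1}=\Phi(h_k)$. The numbers $u_k=\log(1/h_k)$ tend to infinity and satisfy $u_{k+1}=2u_k+O(1)$. Thus, for some $\omega>0$,
$$\log(1/h_k)=2^k\omega+O(1).\tag{4}$$
For the uniform density, $h_k=2/(3^{2^k}-1)$ and $\omega=\log3$.

We use the standard inequalities of high-dimensional probability (Ref. 15). In particular, the singular values of a standard Gaussian $r\times r'$ matrix, $r\ge r'$, lie within $\sqrt{r'}+t$ of $\sqrt r$, except with probability at most $2\exp(-t^2/2)$.

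**Lemma 2.2.** Let $m\le n/L$. With high probability, the following statements hold.

(E1) Every interval $J\subset[-1,1]$ contains $n\int_Jf+O(\sqrt{n|J|L}+L)$ of the $z_i$. Also, $\min|z_i|\ge1/(nL)$.

(E2) We have $\|B\|\lesssim\sqrt n$, and $\|B_S^Tw\|\gtrsim\sqrt n\|w\|$ for all $w$. For every $U\subset I_n$, $\|B_U\|\lesssim\sqrt{m+|U|L}$. If $|U|\le m/L^2$, then $\|B_Uu\|\gtrsim\sqrt m\|u\|$ for all $u$.

(E3) For all $h\ge0$, $\|B_{Z(h)}\mu_{Z(h)}\|\lesssim\nu\sqrt n\|\mu_{Z(h)}\|$ and $\|\sum_{i\in S\cup Z(h)}B_i\|\lesssim\nu n$.

(E4) Let $L/n\le h\le1$ and $\|w\|\le1$. Let $U\subset Z(2h)$ be such that $|\mu_i-h|\le|\langle B_i,w\rangle|$ for all $i\in U$. Then, for all $u$,
$$\|B_Uu\|\lesssim n(\|w\|+\nu\sqrt h)\|u\|_\infty .$$

**Proof.** The first part of (E1) follows from Bernstein's inequality, applied to the intervals whose endpoints are multiples of $1/n$. The second part fails with probability $O(1/L)$.

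Now fix $z$ satisfying (E1). The singular value bound gives (E2); for $B_U$, take $t=C\sqrt{|U|L}$ and sum over $U$. The same bound gives (E3), which concerns $O(n)$ Gaussian vectors in $\mathbb R^m$.

For (E4), let $h'$ and $r$ be the least positive multiples of $1/n$ with $h'\ge h$ and $r\ge\|w\|$. Put
$$t_i=\operatorname{dist}(\mu_i,[h'-1/n,h'])/r,\qquad\varphi_i(a)=(|a|-t_i/2)^+,$$
$$Y=\sup_{\|v\|\le1}\sum_{i\in Z(2h')}\varphi_i(\langle B_i,v\rangle).$$
The sum has $O(nh)$ terms, and each unit interval contains $O(nr+L)$ of the $t_i$. For fixed $v$, its expectation is therefore $O(nr+L)$.

The $\varphi_i$ are 1-Lipschitz and vanish at zero. By symmetrization and contraction, taking the supremum adds at most $4\,\mathbb E\|\sum_{Z(2h')}B_i\|\lesssim\sqrt{mnh}$ to the expectation. Also, $Y$ is an $O(\sqrt{nh})$-Lipschitz function of $B$. Gaussian concentration gives, simultaneously for the at most $n^2$ pairs $(h',r)$,
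$$Y\lesssim nr+L+\sqrt{(m+L)nh}\lesssim n(\|w\|+\nu\sqrt h).$$

Finally, let $\|v\|=1$ and $i\in U$. The larger of $|\langle B_i,v\rangle|$ and $|\langle B_i,w/r\rangle|$ is at least $t_i$, so
$$|\langle B_i,v\rangle|\le2\varphi_i(\langle B_i,v\rangle)+2\varphi_i(\langle B_i,w/r\rangle).$$
Summing over $U$, we get $\|B_Uu\|\le4Y\|u\|_\infty$. ∎

## 3. Location of the Solution in a Random Section

In this section, $m\le n/L$, so that $\nu\to0$. Fix $\gamma\in\{0,1\}$. We study a *guided run*, in which only indices of $Z$ may be fixed. It is defined by $T_0=Z$ and
$$x^k=p_{V_{Z\setminus T_k}}(c),\qquad\rho_k=\|(x^k)^-\|/\sqrt n,\qquad T_{k+1}=\{i\in T_k\mid x_i^k\ge-\gamma\rho_k\}.$$
Thus $T_k$ is the set of indices that remain to be fixed. Step $k$ is called *safe* if $x^k_i\ge-\gamma\rho_k$ for all $i\in S$.

Put $F_k=S\cup T_k$ and $y^k=\Pi_{F_k}\mu_{F_k}$, extended by zero outside $F_k$. By (2), there are $\theta_k\in\mathbb R$ and $w_k\in\mathbb R^m$ such that
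$$x_i^k-z_i=y^k_i=\theta_k+\langle B_i,w_k\rangle,\qquad i\in F_k.\tag{5}$$
We put $\sigma_k=\|w_k\|$. The first lemma deals with the dependence of $F_k$ and $w_k$ on $B$.

**Lemma 3.1.** On an enlarged probability space, there are independent standard Gaussian vectors $g^0,g^1,\ldots\in\mathbb R^n$, independent of $z$, such that each $y^k$ agrees on $F_k$ with a linear combination of $e,\mu,g^0,\dots,g^k$.

**Proof.** Let $\mathcal F_k$ be generated by $z$ and the $y^j,g^j$ with $j<k$. It determines $F_k$. Let $M_k$ be the orthogonal complement of the vectors
$$e,\quad\mu,\quad y^0,\dots,y^{k-1},\quad e_i\ (i\notin F_k).$$
Let $\mathcal H_k$ be the group of orthogonal maps fixing all these vectors. We show by induction that, given $\mathcal F_k$, the law of $B$ is invariant under $B\mapsto BQ^T$ for $Q\in\mathcal H_k$. This is clear for $k=0$.

With $F_k$ held fixed, this substitution changes $y^k$ into $Qy^k$. Hence, given $\mathcal F_k$, the component of $y^k$ in $M_k$ has a uniformly distributed direction. If the component vanishes, choose a direction uniformly. Multiply the direction by an independent chi variable with $\dim M_k$ degrees of freedom, and add an independent standard Gaussian vector of $M_k^\perp$.

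The resulting vector $g^k$ is standard Gaussian given $\mathcal F_k$, and $y^k\in\mathbb Rg^k+M_k^\perp$. Restricting to $F_k$ and using the representations of $y^0,\dots,y^{k-1}$, we obtain that of $y^k$.

After further conditioning on $y^k$, the law of $B$ is invariant under the stabilizer of $y^k$ in $\mathcal H_k$. Indeed, replace $B$ by $BQ^T$, with $Q$ an independent uniform element of $\mathcal H_k$. Given $B$ and $Qy^k$, the element $Q$ is uniform on a coset of the stabilizer of $Qy^k$. Since the stabilizer of $y^k$ contains $\mathcal H_{k+1}$, and the auxiliary variables are independent of $B$, the induction is complete. ∎

Put $G_i=(g_i^0,\dots,g_i^{\lfloor L\rfloor})$. With high probability, we have two further properties.

(E5) $\max\|G_i\|\lesssim\sqrt L$ and $\|\sum_SG_i\|\lesssim\sqrt{nL}$. For all $s$, $\sum_S\langle G_i,s\rangle^2\asymp\sum_{I_n}\langle G_i,s\rangle^2\asymp n\|s\|^2$.

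(E6) For every interval $J\subset[-1,1]$ with $|J|\ge L^3/n$ and every $s$, there are $\gtrsim n|J|$ indices with $z_i\in J$ and $\langle G_i,s\rangle\ge\|s\|$.

Property (E5) follows from the singular value bound. For (E6), fix $z$ satisfying (E1). There are at most $n^2$ index sets to consider, each of size $\gtrsim L^3$, and the half-spaces involved have Vapnik-Chervonenkis dimension $O(L)$. By the Vapnik-Chervonenkis inequality, the frequency of every half-space in every such set is within $O(1/L)$ of its probability. Here that probability exceeds $0.15$.

From now on, we assume (E1)-(E6) whenever $m\le n/L$. The arguments that use them are deterministic.

**Lemma 3.2.** Let $k\le L$ and $T_k\ne\emptyset$. Drop the index $k$, and put
$$N=|T|,\qquad\bar\theta=\sum_{i\in T}\mu_i/|F|,\qquad\varepsilon=\Big\|\sum_{i\in F}B_i\Big\|/n.$$
There exist numbers $\kappa,\eta$ and a vector $s$ such that
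$$x_i=\theta+z_i+\kappa\mu_i+\eta+\langle G_i,s\rangle,\qquad i\in F,\tag{6}$$
$$\|s\|\asymp\sigma,\qquad|\eta|\lesssim\nu\sigma,\qquad|\kappa|\lesssim\sqrt n\,\sigma/\|\mu_T\|,\qquad|\theta-\bar\theta|\lesssim\varepsilon\sigma.\tag{7}$$
In particular, $\eta+\langle G_i,s\rangle=O(\sqrt L\sigma)$. Moreover:

(a) If $\varepsilon=o(1)$, then $\sigma\lesssim\|B_T\mu_T\|/n+\varepsilon\bar\theta$.

(b) If $N\le n/L^3$, then $|\theta|+\sigma\lesssim\sqrt{m+NL}\,\|\mu_T\|/n$, $\kappa=o(1)$, and $\theta=\bar\theta+o(\sigma)$.

(c) If $N\le m/L^2$, then $\sigma\gtrsim\sqrt m\|\mu_T\|/n$ and $\theta=o(\sigma)$.

**Proof.** By (5) and Lemma 3.1, we can write
$$\langle B_i,w\rangle=\kappa\mu_i+\eta+\langle G_i,s\rangle,\qquad i\in F,$$
which is (6). Summing over $S$, where $\mu$ vanishes, we get $|\eta|\lesssim\nu(\sigma+\|s\|)$. Taking norms over $S$, we then get $\|s\|\asymp\sigma$ from (E2) and (E5). Taking norms over $T$ gives the bound on $\kappa$.

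The normal equations of the projection $\Pi_F\mu_F$ are
$$|F|\theta+\Big\langle\sum_FB_i,w\Big\rangle=|F|\bar\theta,\qquad\theta\sum_FB_i+B_FB_F^Tw=B_T\mu_T.$$
The first completes (7). The second then gives
$$\|B_FB_F^Tw-B_T\mu_T\|\lesssim n\varepsilon\bar\theta+n\varepsilon^2\sigma,\tag{8}$$
where $\|B_FB_F^Tw\|\asymp n\sigma$ by (E2). This proves (a).

If $N\le n/L^3$, then $\varepsilon\lesssim\nu+\sqrt{N(m+NL)}/n=o(1)$. Also, $\bar\theta\lesssim\sqrt N\|\mu_T\|/n$. Thus (b) follows from (a), (7), and the upper bound on $\|B_T\|$ in (E2). If $N\le m/L^2$, then $\bar\theta=o(\sqrt m\|\mu_T\|/n)$, and (c) follows from (8) and the lower bound in (E2). ∎

We now show that, as long as $T_k$ is large, it is nearly a set $Z(h)$ and the steps are safe. We consider two settings.

(S0) $\gamma=0$, $m=n^{\alpha+o(1)}$, $h_*=n^{\alpha-1+\delta}$, and $\tau=n^{-\delta/4}$, where $0<\delta<1-\alpha$ is fixed.

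(S1) $\gamma=1$, $m\le\tau^4n/L$, and $h_*=L^{-4}$, where $\tau>0$ is a sufficiently small constant depending only on $f$.

**Theorem 3.1.** Assume (S0) or (S1). Put $\ell_0=1$ and $\ell_{k+1}=\theta_k+\gamma\rho_k$. There is a first index $k_*$ with $\ell_{k_*}<h_*$, and $k_*=O(\log L)$. All steps before $k_*$ are safe. For $1\le k\le k_*$,
$$Z((1-\tau)\ell_k)\subset T_k\subset Z((1+\tau)\ell_k),\tag{9}$$
$$\ell_k=(1+O(\tau))\Phi_\gamma(\ell_{k-1}).\tag{10}$$

**Proof.** We prove (9) and (10) by induction, together with
$$|\mu_i-\ell_k|\le|\langle B_i,w_{k-1}\rangle|,\qquad i\in T_k\,\triangle\,Z(\ell_k).\tag{11}$$
For $k=0$, (9) and (11) hold with $w_{-1}=0$. Suppose that the statements hold up to $k$, and that $\ell_0,\dots,\ell_k\ge h_*$.

Put $q=(1+q_1)/2$. From (10), we use only that $\ell_j/\Phi_\gamma(\ell_{j-1})\in[1/2,q/q_1]$, so the constants below do not depend on $\tau$. By (3),
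$$\ell_{j-1}^2\lesssim\ell_j\le\min\{q\ell_{j-1},C\ell_{j-1}^{3/2}\}.\tag{12}$$
Hence $k=O(\log L)$, and Lemma 3.2 applies.

*Size of $\sigma_k$.* For $j\le k$, apply (E3) to $Z(\ell_j)$ and (E4) to $T_j\triangle Z(\ell_j)$. With (E1), we obtain
$$\varepsilon_j\lesssim\nu+\sigma_{j-1},\qquad\bar\theta_j\lesssim\ell_j^2,\qquad\|B_{T_j}\mu_{T_j}\|/n\lesssim\nu\ell_j^{3/2}+\ell_j\sigma_{j-1}.$$
Lemma 3.2(a) gives $\sigma_j\lesssim\nu\ell_j^{3/2}+\ell_j\sigma_{j-1}$. By (12), the numbers $\xi_j=\sigma_j/(\nu\ell_j^{3/2})$ satisfy
$$\xi_0\le C,\qquad\xi_j\le C(1+q^{j/2}\xi_{j-1}).$$
They are therefore bounded by a constant. At each stage, this gives $\sigma_{j-1}=O(\nu)$, which justifies the use of (E4) and Lemma 3.2(a). Writing $\ell=\ell_k$, we conclude that $\sigma_k\lesssim\nu\ell^{3/2}$.

*Value of $\ell_{k+1}$.* In both settings, $\nu$ and $\sqrt{L/(n\ell)}$ are $o(\tau)$. Integrating the counts in (E1) and using (9), we get
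$$\bar\theta_k=(1+O(\tau))\Phi(\ell),\qquad\|\mu_{T_k}\|\asymp\sqrt n\,\ell^{3/2}.$$
By (6) and (7), $\kappa=O(\nu)=o(\tau)$, and there is $D=O(\sqrt L\nu\ell^{3/2})$ such that
$$|\theta_k-\bar\theta_k|\le D,\qquad|x_i^k-\theta_k-z_i-\kappa\mu_i|\le D\quad(i\in F_k).\tag{13}$$
The ratio $D/\Phi_\gamma(\ell)$ is at most $n^{-\delta/2+o(1)}$ under (S0), and it is $O(\tau^2)$ under (S1). In both cases, $D\le\tau^{3/2}\Phi_\gamma(\ell)$. For $\gamma=0$, this proves (10) at $k+1$.

For $\gamma=1$, (13) gives $x^k_i=\Phi(\ell)-\mu_i+O(\tau\ell)$ on $T_k$, and $x^k_i\ge-2D$ on $S$. By (E1) and (9), $\rho_k^2=\Psi(\ell)^2+O(\tau\ell^3)$. Again, (10) follows.

*Location.* We now have $D\le\tau\ell_{k+1}/2$. Thus, for $i\in F_k$,
$$|x^k_i+\gamma\rho_k-(\ell_{k+1}+z_i+\kappa\mu_i)|\le\tau\ell_{k+1}/2.$$
For $i\in S$, this shows that step $k$ is safe. For $i\in T_k$, the expression in parentheses equals $\ell_{k+1}-(1-\kappa)\mu_i$. Since $\kappa=o(\tau)$ and $Z(\ell_{k+1})\subset Z(q\ell)\subset T_k$, we get (9) at $k+1$. Finally, by (5), an index $i\in T_k$ belongs to $T_{k+1}$ exactly when $\mu_i-\ell_{k+1}\le\langle B_i,w_k\rangle$. This gives (11) at $k+1$. ∎

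## 4. Algorithms

**Description.** For $\gamma\in\{0,1\}$, Algorithm $(\mathrm A_\gamma)$ is as follows.

**Step 1.** Start with $I=\emptyset$.

**Step 2.** Compute $x=p_{V_I}(c)$; if $V_I$ is empty, the algorithm fails. If $x\ge0$, return $x$. Otherwise, add to $I$ all indices $i$ with
$$x_i<-\gamma\|x^-\|/\sqrt n,$$
and repeat Step 2.

We call a run *exact* if it returns $p_K(c)$. Since projections onto nested affine subspaces compose, $(\mathrm A_0)$ is the algorithm of Ref. 1, applied to a general matrix $A$.

In the random model, $(\mathrm A_\gamma)$ follows the guided run up to the first unsafe step. If such a step exists, an index of $S$ is fixed and the run is not exact. If $T_k=\emptyset$ and all earlier steps are safe, the run is exact after at most $k+1$ iterations, by Lemma 2.1.

**Convergence of $(\mathrm A_0)$.** We begin with the worst case, which reduces to the classical structure of nonnegative projectors (Ref. 16).

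**Theorem 4.1.** Let $A$ and $b$ be arbitrary. Suppose that, for each $i$, $K$ has a point whose only zero coordinate is the $i$th. Then $(\mathrm A_0)$ is exact for all $c$ if and only if the row space of $A$ has a basis of nonnegative vectors with disjoint supports.

**Proof.** If such a basis exists, every $\Pi_F$ has nonnegative entries. By (2), only indices with $z_i<0$ are fixed, so the run is exact.

Conversely, suppose that $\Pi_{ji}<0$. Let $i$ be the only zero coordinate of $x^*\in K$, and take $c=z=x^*-te_i$. The first iterate has $j$th coordinate $x_j^*+t\Pi_{ji}$, so $j$ is wrongly fixed for large $t$. Exactness therefore forces $\Pi$ to have nonnegative entries. By the Perron-Frobenius theorem, each nonzero irreducible block of $\Pi$ has rank one and a positive eigenvector. These eigenvectors form the required basis. ∎

We return to the random model and obtain the main result.

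**Theorem 4.2.** In the random model, let $m=n^{\alpha+o(1)}$ with $0\le\alpha<1$. Let $P_n$ be the probability that $(\mathrm A_0)$ is exact.

(i) If $\alpha<1/2$, then $P_n\to1$. With high probability, at most $\log_2\log n+O(1)$ iterations are used.

(ii) Let $1/2<\alpha<5/7$, and let $\beta_n$ be the unique number in $[1-\alpha,2-2\alpha)$ of the form $2^k\omega/\log n$, with $k$ an integer. Along any sequence of dimensions for which $\beta_n\to\beta$,
$$P_n\to0\quad\text{if }1-\alpha<\beta<\tfrac{1+\alpha}3,\qquad P_n\to1\quad\text{if }\tfrac{1+\alpha}3<\beta<2-2\alpha.$$
In particular, $\liminf P_n=0$ and $\limsup P_n=1$.

(iii) If $5/7<\alpha<1$, then $P_n\to0$.

**Proof.** We use Theorem 3.1 under (S0), with $\delta$ chosen below. By (10) and the Lipschitz property of $\log\Phi$, we have $|\log(\ell_k/h_k)|\le C^k\tau=o(1)$ for $k\le k_*$. Hence, by (4),
$$\log(1/\ell_k)=2^k\omega+O(1),\qquad k\le k_*.\tag{14}$$

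*A criterion for success.* Suppose that $\ell_{k_*}\le n^{-\beta'}$, where $\max\{1/2,(1+\alpha)/3\}<\beta'<1$ is fixed. If $T_{k_*}$ is empty, the run is exact. Otherwise, at step $k_*$, we have $N\lesssim n^{1-\beta'}$ and $\|\mu_T\|\lesssim n^{(1-3\beta')/2}$. Lemma 3.2(b) gives
$$|\theta|+\sqrt L\sigma\le n^{o(1)}\big(n^{(\alpha-1-3\beta')/2}+n^{-2\beta'}\big)=o(1/(nL)).$$
By (6) and (E1), $x_i$ has the sign of $z_i$ for every $i\in F$. Thus the step is safe, $T_{k_*+1}=\emptyset$, and the run is exact.

*A criterion for failure.* Suppose that, at some step $k\le L$,
$$n^a\lesssim|T_k|\lesssim n^{a'},\qquad\text{with fixed }(2-\alpha)/3<a\le a'<\alpha.\tag{15}$$
By (E1), at least half of the $\mu_i$, $i\in T$, are $\gtrsim N/n$. Hence $\|\mu_T\|\gtrsim N^{3/2}/n$, and Lemma 3.2(c) gives
$$\theta=o(\sigma),\qquad\sigma\ge n^{(\alpha+3a)/2-2+o(1)}.$$
Since $(\alpha+3a)/2>1$, we have $L^3/n=o(\sigma)$. By (E6), some $i$ satisfies $0<z_i\le L^3/n$ and $\langle G_i,s\rangle\le-\|s\|$. Then (6) gives $x_i\le-\|s\|+o(\sigma)<0$. The step is unsafe, and the run is not exact.

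*Proof of (i).* Choose $\delta$ so that $\beta'=1-\alpha-\delta>1/2$. Since $(1+\alpha)/3<1/2$, the criterion for success applies. There are at most $k_*+2$ iterations, and $k_*\le\log_2L+O(1)$ by (14).

*Proof of (ii).* Write $\beta_n=2^k\omega/L$, and choose $\delta$ so that $\beta/2<1-\alpha-\delta$. By (14), $k_*=k$ and $\ell_k=n^{-\beta+o(1)}$.

If $\beta>(1+\alpha)/3$, then also $\beta>1/2$, and the criterion for success applies. If $\beta<(1+\alpha)/3$, then $|T_k|=n^{1-\beta+o(1)}$ satisfies (15). Both ranges for $\beta$ are nonempty, and each such $\beta$ is the limit of $\beta_n$ along $n=\lceil\exp(2^k\omega/\beta)\rceil$.

*Proof of (iii).* Since $5/7<\alpha<1$, we can choose $\delta$ so that
$$(2-\alpha)/3<2\alpha-1-2\delta,\qquad2\alpha-1+3\delta<\alpha.$$
Put $\ell=\ell_{k_*}$. By (10), $\ell\gtrsim h_*^2$, and so $|T_{k_*}|\asymp n\ell\gtrsim n^{2\alpha-1+2\delta}$. If $\ell\le n^{\alpha-1-\delta}$, then (15) holds at $k_*$.

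Otherwise, $n^{\alpha-1-\delta}<\ell<n^{\alpha-1+\delta}$. At step $k_*$, Lemma 3.2(b) gives
$$|\theta|+\sqrt L\sigma\le n^{2\alpha-2+2\delta+o(1)}.$$
By (6) and (E1), $|T_{k_*+1}|\lesssim n^{2\alpha-1+3\delta}$.

For a lower bound, note that $\bar\theta\asymp\ell^2=o(\ell)$. An index with $0<\mu_i\le\bar\theta/2$ and $\langle G_i,s\rangle\ge\|s\|$ belongs to $T_{k_*}$ and satisfies
$$x_i\ge\bar\theta-(1+o(1))\bar\theta/2+\|s\|-o(\sigma)>0.$$
By (E6), $|T_{k_*+1}|\gtrsim n\ell^2\ge n^{2\alpha-1-2\delta}$. Thus (15) holds at $k_*+1$. ∎

**Convergence of $(\mathrm A_1)$.** The errors found above concern coordinates that are barely negative. Algorithm $(\mathrm A_1)$ postpones the decision on them.

**Theorem 4.3.** There is $a_1>0$, depending only on $f$, with the following property. In the random model with $m\le a_1n/\log n$, Algorithm $(\mathrm A_1)$ is exact after $O(\log\log n)$ iterations, with high probability.

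**Proof.** Put $a_1=\tau^4$, and use Theorem 3.1 under (S1). Let $k_*\le k\le L$ with $T_k\ne\emptyset$, and put $R=\|\mu_T\|/\sqrt n$. By (9) and (E1), $N\lesssim n/L^4$. Lemma 3.2(b) gives $\kappa=o(1)$ and
$$|\theta|+\sqrt L\sigma\lesssim\sqrt{L(m+NL)/n}\;R\le(\tau^2+o(1))R.$$
For small $\tau$, (6) then yields $|x_i-z_i-\kappa\mu_i|\le R/4$ on $F$. Taking negative parts, we get $|\rho_k-(1-\kappa)R|\le R/4$, so that $R/2\le\rho_k\le2R$.

On $S$, we have $x_i\ge-R/4$, so the step is safe. Every $i\in T_{k+1}$ satisfies $\mu_i\le3R$. With $H_k=\max_{T_k}\mu_i$, and $H_k=0$ if $T_k$ is empty, (E1) gives
$$H_{k+1}\le3H_k\sqrt{N/n}\lesssim H_k\sqrt{H_k+L/n}.$$
Since $H_{k_*}\le2L^{-4}$, we have $H_{k+1}\le H_k^{5/4}$ as long as $H_k\ge L/n$. After $O(\log L)$ steps, $H_k<L/n$. Then $H_{k+1}<1/(nL)$, and $T_{k+1}$ is empty by (E1). ∎

**Lower Bound.** A *threshold method* is obtained by replacing the fixing test in Step 2 with $x_i<t$. The number $t$ may be chosen at each iteration in any way, with full knowledge of $A$, $b$, $c$, and $x^*$. This class contains $(\mathrm A_0)$, $(\mathrm A_1)$, and the method that fixes only the most negative coordinate.

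**Theorem 4.4.** There is $a_2$, depending only on $f$, with the following property. In the random model with $a_2n/\log n\le m\le n/2$, with high probability, no sequence of thresholds gives an exact run.

**Proof.** We have $\Pi=ee^T/n+\Pi'$, where $\Pi'$ projects onto a uniformly distributed $m$-dimensional subspace of $e^\perp$, independent of $z$. For a fixed nonzero $v\in e^\perp$, rotation invariance gives
$$\Pi'v=\kappa v+\sqrt{\kappa(1-\kappa)}\,\|v\|\,u.\tag{16}$$
Here $\kappa$ has the beta law with parameters $m/2$ and $(n-1-m)/2$, and $u$ is uniform on the unit sphere of $\{e,v\}^\perp$. Except with probability $o(1/n)$, we have $\kappa=(1+o(1))m/n$ and $\|u\|_\infty\lesssim\sqrt{L/n}$. Taking $v=e_j-e/n$ for each $j$, we obtain with high probability
$$\Pi_{jj}\le2/3,\qquad|\Pi_{ij}|\lesssim\sqrt{L/n}\quad(i\ne j).\tag{17}$$

Next, condition on $z$ and take $v=\mu-\bar\mu e$, where $\bar\mu$ is the mean of the $\mu_i$. Then $\|v\|_\infty\le1$, and $\|v\|\asymp\sqrt n$ with high probability. Realize $u$ as the normalized projection onto $\{e,v\}^\perp$ of a standard Gaussian vector $g$ independent of $z$. With high probability, this projection changes each coordinate of $g$ by $o(1)$. By (16), the first iterate $x^0=z+\Pi\mu$ satisfies
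$$|x^0_j-\sigma g_j|\le4\quad\text{for all }j,\qquad\text{for some }\sigma\asymp\sqrt{m/n}.$$
Choose $a_2$ so large that $\sigma\sqrt L\ge70$.

With high probability, $\|g\|_\infty\lesssim\sqrt L$, some $i\in S$ has $g_i\le-\sqrt{1.9L}$, and the set
$$U=\{j\mid g_j\le-\sqrt{1.5L}\}$$
has at most $n^{1/4}$ elements, its expected size being $o(n^{1/4})$. Since $\sqrt{1.9}-\sqrt{1.5}>1/7$, we have
$$x_i^0\le-2,\qquad x_i^0\le x_j^0-2\quad(j\notin U).\tag{18}$$

Put $\Gamma=\mathrm{Id}-\Pi$, and let $I\subset U$. By (17), the principal submatrix $\Gamma_{II}$ has diagonal entries at least $1/3$, and its off-diagonal absolute row sums are $o(1)$. Its inverse thus has absolute row sums at most 4. Moreover,
$$p_{V_I}(c)=x^0-\Gamma_I\Gamma_{II}^{-1}x^0_I.$$
Outside $I$, each coordinate of this point differs from that of $x^0$ by
$$O\big(n^{1/4}\sqrt{L/n}\sqrt L\big)=o(1),$$
uniformly in $I$.

By (18), whenever $I\subset U\setminus\{i\}$, the iterate satisfies $x_i<0$ and $x_i<x_j$ for all $j\notin U$. The method cannot stop there, and it cannot fix an index outside $U$ without also fixing $i$. Any point that it returns therefore has $x_i=0$, whereas $x_i^*>0$. ∎

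**Implementation.** With $F=I_n\setminus I$, an iteration solves
$$A_FA_F^T\pi=b-A_Fc_F$$
and puts $x_F=c_F+A_F^T\pi$. Forming and updating $A_FA_F^T$ costs $O(nm^2)$ operations over the whole run. Each iteration costs a further $O(m^3+nm)$. The test in $(\mathrm A_1)$ requires no knowledge of $f$.

## 5. Concluding Remarks

The exponents in Theorem 4.2 have a simple interpretation. When the remaining multipliers are of size $h$, the simplex equation raises every free coordinate by about $h^2$, while the other equations perturb it by about $\sqrt{mh^3/n}$. An error occurs when the perturbation exceeds both this shift and the spacing $1/n$ of the coordinates. Up to factors $n^{o(1)}$, this means
$$(mn)^{-1/3}<h<m/n.$$
This window opens at $m=n^{1/2}$. Since $h$ is roughly squared at each iteration, the algorithm can jump over the window until $m=n^{5/7}$.

Theorems 4.2-4.4 are asymptotic, and they rely on the independence of $B$ and $z$. They concern exactness only. We have not treated the boundary cases of Theorem 4.2, nor closed the constant gap between $a_1$ and $a_2$. Theorem 4.4 does not apply to methods that release variables or that fix them in an order other than that of their current values.
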